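# The Cost of Rewriting Disjunctive Datalog into Datalog, with a Materialisation Dichotomy for ALC Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear disjunctive datalog and plain datalog can be translated into each other. The known translations square the size of a program and double the arity of its predicates, and the resulting datalog programs may derive far more facts than the data contains. We ask when a better negation-free rewriting avoids these costs. Our main result is a dichotomy for *simple* monadic disjunctive programs, which capture instance queries over $\mathcal{ALC}$ ontologies. Either some datalog rewriting derives $O(n)$ facts on datasets of size $n$, or every datalog rewriting derives $\Omega(n^2)$ facts in the worst case. It is decidable which case holds, and in the first case such a rewriting can be computed. We also show that the known translation of linear programs into datalog is worst-case optimal in arity, in the number of derived facts and, among constant-free rewritings, in size. The opposite translation is not optimal: linear size and unchanged arity suffice.

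## 1 Introduction

Rewriting a disjunctive program into datalog lets us answer queries with an engine that computes and stores all consequences of the data. Kaminski, Nenov, and Cuenca Grau (2014) showed that a rewriting exists for every *linear* program, and more generally for every *weakly linear* one. Their transformation $\Xi$ reverses the rules and records the goal being proved in additional arguments. A similar transformation $\Psi$ takes datalog back to linear disjunctive datalog. Both square the size of the program and double its arity.

The additional arguments matter in practice. In the experiments of Kaminski et al., queries about disjunctive predicates were the slow ones, because some rewritings made the stored data grow quadratically. This raises a question that rewritability alone does not answer: *for which programs is this growth a defect of the transformation, and for which is it shared by every datalog rewriting?*

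In Section 3, we show that $\Xi$ cannot be improved in the worst case. For each $k$, there is a linear program with $k$-ary intensional predicates for which every rewriting needs arity $2k$ and derives $\Omega(n^{2k})$ facts. There are also linear programs for which every constant-free rewriting has quadratic size. In contrast, $\Psi$ can be replaced by a transformation of linear size that preserves arities.

In Section 4, we answer the question for each individual program in a class that captures instance queries over $\mathcal{ALC}$ ontologies. The programs need not be weakly linear. We prove that any rewriting with subquadratic growth can be replaced by one with linear growth, and that the existence of such a rewriting is decidable. For the weakly linear programs in the class, we can therefore compute a rewriting whose growth is asymptotically optimal.

Our lower bounds use no complexity-theoretic assumptions. Full proofs are in the appendices.

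## 2 Preliminaries

We follow the conventions of Kaminski et al. (2014). Rules are safe, function-free and negation-free. A *datalog* rule has at most one head atom. The unary predicate $\top$ holds of all constants, and the nullary predicate $\bot$ signals inconsistency. Head predicates other than $\top$ are *IDB*.

A program is *linear* if each body has at most one IDB atom. A predicate is *disjunctive* if it depends on a rule with several head atoms. A program is *weakly linear* (WL) if each body has at most one atom with a disjunctive predicate. The *size* of a program is its number of occurrences of predicates and terms.

The programs to be rewritten contain neither constants nor equality. A *dataset* is a finite set of facts over a *data signature* $\Sigma$. Unless stated otherwise, $\Sigma$ contains all predicates of the program other than $\bot$. We tacitly include $\top(c)$ for each constant $c$ of a dataset.

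A program $\Pi$ is a *rewriting* of $P$ w.r.t. a set $S$ of predicates if there is an injective renaming $Q\mapsto Q'$ such that, for every dataset $D$:

- $P\cup D$ is satisfiable iff $\Pi\cup D$ is; and
- if they are satisfiable, then $P\cup D\models Q(\vec a)$ iff $\Pi\cup D\models Q'(\vec a)$, for all $Q\in S$ and all $\vec a$.

When $S$ is omitted, it contains all predicates of $P$. A rewriting may contain constants, in which case we only evaluate it on datasets that avoid them.

The transformation $\Xi$, and its variant $\Xi'$ for WL programs, introduce for pairs of IDB predicates $R,Q$ a predicate $R^Q$. Its arity is the sum of the arities of $R$ and $Q$. For a rewriting w.r.t. $S$, only the predicates $R^Q$ with $Q\in S$ are needed.

The *materialisation* $\Pi(D)$ of a datalog program is the least superset of $D$ closed under its rules, with $\bot$ treated as an ordinary fact. A rule instance *fires* on $D$ if its body holds in $\Pi(D)$. We put
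$$\mathrm{mat}_\Pi(n)=\max\{|\Pi(D)| : |D|\le n\}.$$

Two distinct constants are *adjacent* in $D$ if they occur together in a fact of $D$. Paths, cliques and tree decompositions refer to this graph. An *adhesion* is the intersection of two neighbouring bags. We use two standard properties of tree decompositions.

- **(D1)** If any two constants of a set share a bag, then some bag contains the set.
- **(D2)** If two constants share no bag, then some adhesion contains neither of them and meets every path between them.

## 3 The Cost of Reversing Rules

### From Linear Programs to Datalog

Our bounds on materialisation rest on two lemmas. The first is the familiar unfolding of a derivation into a dataset of bounded treewidth.

**Lemma 1.** *For every datalog program $\Pi$ there is a number $w\ge3$ with the following property. Let $\alpha\in\Pi(D)$ mention only constants of $D$. Then there are a dataset $U$, a homomorphism $h:U\to D$, a fact $\beta\in\Pi(U)$ with $h(\beta)=\alpha$, and a rooted tree decomposition of $U$ such that:*

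1. *bags have at most $w$ constants, and the root bag contains those of $\beta$;*
2. *each adhesion is the set of constants of $U$ in the head of a rule instance that fires on $U$.*

**Lemma 2.** *If a fact in $\Pi(U)$ contains $r$ distinct, pairwise non-adjacent constants of $U$, then $\mathrm{mat}_\Pi(n)=\Omega(n^r)$.*

**Example 3.** The running example of Kaminski et al. consists of the rules
$$V(x)\to B(x)\lor G(x),\qquad G(y)\land E(x,y)\to B(x),\qquad B(y)\land E(x,y)\to G(x).$$
On datasets over $V$ and $E$, it entails $B(a)$ iff some $V$-constant is reachable from $a$ by directed walks of both parities.

Let $\Pi$ be any datalog rewriting w.r.t. $\{B\}$, with $w$ as in Lemma 1. Let $D$ consist of $V(v)$ and two internally disjoint directed paths from $a$ to $v$, of lengths $w$ and $w+1$. Apply Lemma 1 to $B'(a)$.

The dataset $U$ must again contain two such walks. They map onto the two paths, so they form a chordless cycle of length $2w+1$. By (D1) and (D2), some adhesion contains two non-adjacent constants of this cycle. Hence $\mathrm{mat}_\Pi(n)=\Omega(n^2)$. ◇

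The same phenomenon occurs at every arity.

**Theorem 4.** *For each $k\ge1$ there is a linear program $P_k$, whose IDB predicates are $k$-ary and whose other predicates are at most binary, with the following property. For one of its predicates $Q$, every datalog rewriting $\Pi$ of $P_k$ w.r.t. $\{Q\}$ has a predicate of arity at least $2k$ and satisfies $\mathrm{mat}_\Pi(n)=\Omega(n^{2k})$.*

The program $\Xi(P_k)$ meets both bounds.

The quadratic size of $\Xi$ has a different cause: it makes one copy of the program for each goal predicate. The next theorem shows that, in the worst case, these copies cannot share their work.

**Theorem 5.** *For infinitely many $n$ there is a linear propositional program $P$ of size $O(n)$, with a set $G$ of $n$ predicates, such that the following holds. For each $S\subseteq G$, every constant-free datalog rewriting of $P$ w.r.t. $S$ has size at least $n(|S|-1)$. For rewritings with constants, the same bound holds for the total size of the rule instances that fire on a single dataset.*

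This matches the size $O(n|S|)$ obtained from $\Xi$. The last sentence of the theorem is needed because constants allow the name of the goal to be passed as an argument. That shortens the text of a rewriting, but by the theorem it does not shorten its grounding.

### From Datalog to Linear Programs

In the other direction there is no need to record the goal. A disjunctive rule can guess which facts are false.

**Proposition 6.** *Every datalog program has a linear disjunctive rewriting of linear size with the same maximum arity.*

Thus, although the two languages express the same queries, linear disjunctive datalog can be quadratically more concise than constant-free datalog. It is never less concise by more than a constant factor.

## 4 A Dichotomy for Ontologies

We now turn from worst-case programs to individual ones.

**Definition 7.** A program is *simple* if its predicates other than $\bot$ are unary or binary, and each rule, apart from the built-in rule for $\bot$, has either

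- one variable and no binary atom, or
- two variables $x,y$ and exactly one binary atom $R(x,y)$, which is in the body. ◇

Simple programs include Example 3 and the rules for the axioms $A\sqcap B\sqsubseteq C$, $\exists R.A\sqsubseteq B$ and $A\sqsubseteq B\sqcup C$. Every instance query over an $\mathcal{ALC}$ ontology translates into a simple program (Bienvenu et al. 2014). That translation introduces auxiliary predicates, which is why we allow an arbitrary data signature.

A rewriting with only unary IDB predicates clearly has linear materialisation. It is not the only way to obtain one.

**Example 8.** Consider the simple linear program
$$A(x)\land F(x,y)\to A(y)\lor C(x),\qquad A(x)\land Z(x)\to C(x),\qquad E(x,y)\land C(y)\to Q(x).$$
Without $C$- and $Q$-facts in the data, it entails $Q(a)$ iff some $F$-path from an $A$-constant to a $Z$-constant consists of $E$-successors of $a$. A rewriting w.r.t. $\{Q\}$ is
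$$\begin{aligned}E(z,x)\land A(x)&\to W(z,x), & W(z,x)\land F(x,y)\land E(z,y)&\to W(z,y),\\ W(z,x)\land Z(x)&\to Q(z), & E(z,x)\land C(x)&\to Q(z).\end{aligned}$$
Since $W$ is contained in $E$, its materialisation is linear.

However, every rewriting needs an IDB predicate of arity at least two. Apply Lemma 1 to a dataset consisting of one such path, of length $w$, together with the $E$-edges from $a$. Then $U$ contains a copy of this dataset, which is 2-connected and does not fit in a bag. By (D1) and (D2), some adhesion has at least two constants. ◇

Datalog programs can have growth strictly between linear and quadratic: a program listing triangles derives $\Theta(n^{3/2})$ facts. Our main theorem says that such growth is never optimal for rewritings of simple programs.

**Theorem 9.** *Let $P$ be a simple program, $Q$ a unary predicate of $P$, and $\Sigma$ a data signature. Exactly one of the following holds.*

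- **(a)** *Some datalog rewriting $\Pi$ of $P$ w.r.t. $\{Q\}$ has $\mathrm{mat}_\Pi(n)=O(n)$.*
- **(b)** *Every datalog rewriting $\Pi$ of $P$ w.r.t. $\{Q\}$, if there is any, has $\mathrm{mat}_\Pi(n)=\Omega(n^2)$.*

*It is decidable which case holds. In case (a), a rewriting with linear materialisation can be computed.*

If $P$ is simple and WL, all predicates of $\Xi'(P)$ are at most binary. Hence $\Xi'(P)$ is optimal in case (b).

**Corollary 10.** *Given a simple WL program and a unary predicate $Q$, one can compute a datalog rewriting w.r.t. $\{Q\}$ whose materialisation size is optimal up to a constant factor. This size is $\Theta(n)$ or $\Theta(n^2)$.*

### The Rewriting

Fix $P$, $Q$ and $\Sigma$. A *type* is a set of unary predicates of $P$ that contains $\top$ and satisfies the one-variable rules. The *template* $\mathbb T$ is the $\Sigma$-dataset whose constants are the types. It contains $A(t)$ if $A\in t$, and $R(s,t)$ if the pair $(s,t)$ satisfies all rules with the atom $R(x,y)$. Homomorphisms $D\to\mathbb T$ correspond to the models of $P\cup D$ on the constants of $D$ that add no binary facts.

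Let $N$ be a set of types and $a$ a constant of $D$. The pair $(D,a)$ is *$N$-positive* if no homomorphism $D\to\mathbb T$ sends $a$ into $N$. Two sets of types matter:

- For the set $N_Q$ of types without $Q$, positivity means $P\cup D\models Q(a)$.
- For the set $N_\bot$ of all types, positivity means that $P\cup D$ is unsatisfiable.

Our rewriting looks at $k$ constants at a time, but stores conclusions only about *guarded* sets, that is, single constants and adjacent pairs. We write $D[X]$ for the restriction of $D$ to a set $X$ of constants.

**Definition 11.** Let $k\ge2$, and let $H$ be a set of homomorphisms $D[Z]\to\mathbb T$, with $Z$ ranging over guarded sets. A map from a set $X$ of constants to types is *good* if its restriction to each guarded subset of $X$ belongs to $H$. The set $H$ is a *$k$-strategy* if every $f\in H$ extends to a good map on every $X\supseteq\mathrm{dom}(f)$ with $|X|\le k$.

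The *rank* of an $N$-positive pair $(D,a)$ is the least $k\ge 2$ such that no $k$-strategy contains a map $a\mapsto t$ with $t\in N$. ◇

Good maps are homomorphisms, so the rank is finite.

**Definition 12.** The program $\Pi_k$ uses fresh predicates $O_t$ and $O_{s,t}$, for types $s,t$, to rule out assignments. Let $\varphi$ range over conjunctions of $\Sigma$-atoms and $O$-atoms with at most $k$ variables. A map $g$ from variables to types *respects* $\varphi$ if it sends the $\Sigma$-atoms of $\varphi$ to facts of $\mathbb T$, and $\varphi$ contains no atom $O_{g(x)}(x)$ or $O_{g(x),g(y)}(x,y)$. The rules are:

1. $\varphi\to O_t(x)$, if $x$ occurs in $\varphi$ and no map with $x\mapsto t$ respects $\varphi$;
2. $\varphi\to O_{s,t}(x,y)$, if the distinct variables $x,y$ share a $\Sigma$-atom of $\varphi$ and no map with $x\mapsto s$ and $y\mapsto t$ respects $\varphi$;
3. $\top(x)\land\bigwedge_{t\in N_Q}O_t(x)\to Q'(x)$;
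4. $\top(x)\land\bigwedge_{t\in N_\bot}O_t(x)\to\bot$. ◇

Theorem 9 follows from three lemmas.

**Lemma 13.** *The program $\Pi_k$ has linear materialisation. It is a rewriting of $P$ w.r.t. $\{Q\}$ if, for both $N\in\{N_Q,N_\bot\}$, all $N$-positive pairs have rank at most $k$.*

**Lemma 14.** *Suppose that $P$ has a datalog rewriting $\Pi$ w.r.t. $\{Q\}$ for which $\mathrm{mat}_\Pi(n)$ is not $\Omega(n^2)$. Then, for both $N\in\{N_Q,N_\bot\}$, the ranks of the $N$-positive pairs are bounded.*

**Lemma 15.** *It is decidable whether the ranks of the $N$-positive pairs are bounded. If they are, a bound can be computed.*

The idea behind Lemma 14 is as follows. By Lemma 2, a subquadratic rewriting can only store facts about cliques. We may restrict attention to datasets in which every short cycle passes through the answer constant $a$. In such a dataset, the only cliques that are not guarded are triangles containing $a$. A strategy can handle such a triangle by treating its two edges at $a$ separately.

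For Lemma 15, we reduce to datasets that become forests when $a$ is deleted. This leaves a boundedness problem on finite trees.

## 5 Related Work

Kaminski, Nenov, and Cuenca Grau (2016) extended their transformation to markable programs. Our lower bounds apply to that extension, since they hold for arbitrary datalog rewritings of linear programs. Reversing rules as in Proposition 6 is a form of Horn renaming (Lewis 1978).

Bienvenu et al. (2014) related instance queries to templates with a marked element, and proved first-order and datalog rewritability decidable. Feier, Kuusisto, and Lutz (2019) decided rewritability into monadic datalog for a larger class of queries. These are the results closest to Theorem 9. Neither determines the materialisation size: Example 8 separates case (a) from monadic rewritability, and Example 3 separates it from datalog rewritability. Fattebert et al. (2026) bound the relations derived by a given datalog program, whereas we optimise over all rewritings. We know of no earlier gap theorem or decision procedure for this problem.

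Our strategies and the programs $\Pi_k$ adapt the pebble games and canonical programs of Feder and Vardi (1998). Cost functions were applied to boundedness of guarded recursion by Benedikt et al. (2015). Lemma 2 is a special case of the lower-bound construction of Atserias, Grohe, and Marx (2013).

Arity hierarchies for recursive queries are classical (Afrati and Cosmadakis 1989; Grohe 1996). Passing the answer tuple as a parameter appears in the work of Rudolph and Krötzsch (2013) and of Feier et al. (2019). Theorem 4 determines its exact cost for linear disjunctive programs.

Järvisalo and Korhonen (2014) proved a conditional, nearly quadratic time bound for detecting failed literals in Horn formulas, a task close to the one in Theorem 5. Wegener (1982) gave explicit functions of monotone circuit complexity $n^2/\log n$. Our proof of Theorem 5 extends a direct-sum theorem of Galbiati and Fischer (1981), for two functions sharing at most one variable, to many functions and recursive programs. We apply it to a design in the style of Nisan and Wigderson (1994).

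## 6 Conclusion

The cost of the transformation $\Xi$ is unavoidable in the worst case. For simple programs, one can decide when quadratic materialisation is avoidable, and whenever it is, linear materialisation is achievable.

The dichotomy concerns stored facts and says nothing about the time needed to find them. Our decision procedure is non-elementary, and we have not determined the complexity of the problem. We have also not treated ontologies with equality or role chains, or rewritings with negation.

## References

- Afrati, F., and Cosmadakis, S. 1989. Expressiveness of restricted recursive queries. In *STOC*.
- Atserias, A.; Grohe, M.; and Marx, D. 2013. Size bounds and query plans for relational joins. *SIAM J. Comput.* 42(4).
- Benedikt, M.; ten Cate, B.; Colcombet, T.; and Vanden Boom, M. 2015. The complexity of boundedness for guarded logics. In *LICS*.
- Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4).
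- Colcombet, T., and Löding, C. 2010. Regular cost functions over finite trees. In *LICS*, 70–79.
- Dalmau, V., and Pearson, J. 1999. Closure functions and width 1 problems. In *CP*.
- Fattebert, C.; Jiang, Z.; Koch, C.; Pichler, R.; and Wang, Q. 2026. Size bound-adorned Datalog. arXiv:2603.15425.
- Feder, T., and Vardi, M. Y. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1).
- Feier, C.; Kuusisto, A.; and Lutz, C. 2019. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *LMCS* 15(2).
- Galbiati, G., and Fischer, M. J. 1981. On the complexity of 2-output Boolean networks. *Theor. Comput. Sci.* 16.
- Grohe, M. 1996. Arity hierarchies. *Ann. Pure Appl. Logic* 82.
- Järvisalo, M., and Korhonen, J. H. 2014. Conditional lower bounds for failed literals and related techniques. In *SAT*.
- Kaminski, M.; Nenov, Y.; and Cuenca Grau, B. 2014. Datalog rewritability of disjunctive datalog programs and its applications to ontology reasoning. In *AAAI*. arXiv:1404.3141.
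- Kaminski, M.; Nenov, Y.; and Cuenca Grau, B. 2016. Datalog rewritability of Disjunctive Datalog programs and non-Horn ontologies. *Artif. Intell.* 236.
- Lewis, H. R. 1978. Renaming a set of clauses as a Horn set. *J. ACM* 25(1).
- Nisan, N., and Wigderson, A. 1994. Hardness vs randomness. *JCSS* 49(2).
- Rudolph, S., and Krötzsch, M. 2013. Flag & check: Data access with monadically defined queries. In *PODS*.
- Wegener, I. 1982. Boolean functions whose monotone complexity is of size $n^2/\log n$. *Theor. Comput. Sci.* 21.

## A Proofs for Section 3

**Proof of Lemma 1.** Let $w\ge3$ bound the arities and the number of variables in a rule. If $\alpha\in D$, take $U=\{\alpha\}$ with a single bag.

Otherwise, take a derivation tree of $\alpha$ whose nodes are rule instances. Give each node its own copy of every constant of $D$ that it mentions. For a node and a child, identify their copies of the constants in the head of the child. Leave the constants of $\Pi$ unchanged.

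Let $U$ consist of the renamed body facts that were taken from $D$, and let $h$ undo the renaming. By safety, every new constant occurs in $U$. The renamed tree is a derivation from $U$. Taking the new constants of each node as its bag gives the required decomposition. ∎

**Proof of Lemma 2.** Replace each of the $r$ constants by $m$ copies, and copy the facts containing it accordingly. No fact contains two of these constants, so the new dataset has at most $m|U|$ facts. Each of the $m^r$ choices of copies gives an embedding of $U$. These embeddings send the given fact to $m^r$ different facts of the materialisation. ∎

**Proof of Theorem 4.** Let $\vec x,\vec y$ have length $k$ and let $\vec z$ have length $2k$. Put
$$\mathrm{step}(\vec x,\vec z,\vec y)=\bigwedge_{i\le k,\;j\le2k}E_{ij}(x_i,z_j)\land F_{ij}(z_j,y_i).$$
The program $P_k$ has the rules
$$\textstyle\bigwedge_i\top(x_i)\to A(\vec x)\lor Q(\vec x),$$
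$$A(\vec y)\land\mathrm{step}(\vec x,\vec z,\vec y)\to A(\vec x),\qquad A(\vec y)\land\mathrm{step}(\vec x,\vec z,\vec y)\to Q(\vec x).$$

On datasets without $A$- and $Q$-facts, $Q(\vec a)$ is entailed iff $\vec a$ lies on a closed walk of at least one step. Indeed, if $Q(\vec a)$ is false in a model, then $A(\vec a)$ holds. It propagates backwards along the walk and yields $Q(\vec a)$. If there is no such walk, we get a model by letting $Q$ hold of all tuples except $\vec a$, and $A$ of all tuples not reachable from $\vec a$ in one or more steps.

Let $\Pi$ be a rewriting, with $w$ as in Lemma 1, and let $L>w$. Let $D$ consist of the facts $\mathrm{step}(\vec a_r,\vec b_r,\vec a_{r+1})$ for $r\in\mathbb Z_L$, with all constants distinct. Apply Lemma 1 to $Q'(\vec a_0)$.

Since $\Pi$ is a rewriting, $U$ contains a closed walk
$$\vec u_0,\vec v_0,\vec u_1,\dots,\vec v_{m-1},\vec u_m=\vec u_0\qquad(m\ge1)$$
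with $h(\vec u_0)=\vec a_0$. The predicates force $h(\vec u_t)=\vec a_{t\bmod L}$ and $h(\vec v_t)=\vec b_{t\bmod L}$. So each $\vec v_t$ consists of $2k$ distinct, pairwise non-adjacent constants. The same holds for $\vec u_t\cup\vec u_{t'}$ whenever $t\not\equiv t'\pmod L$.

Suppose that no adhesion contains $2k$ distinct, pairwise non-adjacent constants. Any two constants of $\vec u_t\cup\vec u_{t+1}$ have all of $\vec v_t$ as common neighbours, so by (D2) they share a bag. By (D1), some bag contains $\vec u_t\cup\vec u_{t+1}$. Moreover, the tuples $\vec u_t$ contained in any one adhesion all have the same residue $t\bmod L$.

For a bag $b$, let $\rho(b)$ be the set of residues of the tuples $\vec u_t$ contained in $b$. Since $|\rho(b)|\le w<L$, some residue is missing. Hence there is a map $\lambda_b:\rho(b)\to\mathbb Z$ with $\lambda_b(r+1)=\lambda_b(r)+1$ whenever both sides are defined. Proceeding from the root, add a constant to each $\lambda_b$ so that it agrees with its parent's map on the residue of the tuples in their adhesion, if there are any.

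The bags containing $\vec u_t$ form a subtree, so they all assign the same integer $\ell_t$ to its residue. A bag containing $\vec u_t\cup\vec u_{t+1}$ shows that $\ell_{t+1}=\ell_t+1$. Thus $\ell_m=\ell_0+m$, contradicting $\vec u_m=\vec u_0$.

So some fact of $\Pi(U)$ contains $2k$ distinct, pairwise non-adjacent constants. This gives the arity bound, and Lemma 2 gives the bound on materialisation. ∎

For Theorem 5, a *circuit* is a propositional datalog program with a set of *input* atoms that occur in no head. It may be recursive. A non-input atom $o$ *computes* the function that is true on a set $A$ of inputs iff $o$ is derived from $A$. Let $c(f)$ be the least size of a circuit computing $f$. Constant functions and single inputs have $c(f)\le2$.

**Lemma 16.** *Let $\Pi$ be a circuit with inputs $X$, and let $X_1,\dots,X_g\subseteq X$ pairwise share at most one input. Suppose that, for each $i$, an atom $o_i$ computes a function $f_i$ that depends only on $X_i$ and has $c(f_i)>2$. Then $\Pi$ has size at least $\sum_ic(f_i)$.*

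*Proof.* A non-input atom $p$ is *$i$-active* if $p\in\Pi(X_i)$ and $p\notin\Pi(X\setminus X_i)$. We say that $i$ *owns* $p$ if $p$ is active for $i$ and for no other index.

Fix $i$. For $A\subseteq X_i$, write $A^+=A\cup(X\setminus X_i)$. We give each atom $p$ not owned by $i$ a substitute $\tau_p\in\{0,1\}\cup X_i$ such that, for all $A\subseteq X_i$,
$$p\in\Pi(A)\ \Longrightarrow\ \tau_p\text{ is true in }A\ \Longrightarrow\ p\in\Pi(A^+).\tag{$*$}$$
We use the first of the following cases that applies.

- An input in $X_i$ is its own substitute.
- If $p\notin\Pi(X_i)$, take $\tau_p=0$.
- If $p\in\Pi(X\setminus X_i)$, take $\tau_p=1$.
- Otherwise, $p$ is active for $i$ and for some $j\ne i$. By monotonicity $X_i\not\subseteq X\setminus X_j$, so $X_i\cap X_j$ is a singleton $\{x\}$. Take $\tau_p=x$. If $x\notin A$, then $A\subseteq X\setminus X_j$, so $p\notin\Pi(A)$. If $x\in A$, then $X_j\subseteq A^+$, so $p\in\Pi(A^+)$.

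Let $\Pi^{(i)}$ consist of the rules whose heads are owned by $i$, with each body atom not owned by $i$ replaced by its substitute. Here $0$ deletes the rule and $1$ deletes the atom. Induction on derivations, using $(*)$, shows for each atom $p$ owned by $i$ that
$$p\in\Pi(A)\ \Longrightarrow\ p\in\Pi^{(i)}(A)\ \Longrightarrow\ p\in\Pi(A^+).$$

For $p=o_i$, the first and last conditions are both equivalent to $f_i(A)=1$. If $i$ did not own $o_i$, then $(*)$ would make $f_i$ a constant or an input. So $i$ owns $o_i$, and $\Pi^{(i)}$ computes $f_i$. The circuits $\Pi^{(i)}$ come from disjoint sets of rules of $\Pi$, and the bound follows. ∎

**Proof of Theorem 5.** Let $q$ be a large prime, $n=q^2$ and $m=\lceil\sqrt q\,\rceil$.

*A function of complexity about $n$.* There are $2^{\binom m5}=2^{\Omega(n^{5/4})}$ different disjunctions of five-element conjunctions of inputs $z_1,\dots,z_m$. Circuits of size below $n$ compute only $2^{O(n\log n)}$ functions. So one of these disjunctions has complexity at least $n$. Add its conjunctions one at a time. Each raises the complexity by at most $6$, so we meet a function $f$ with $n\le c(f)<n+6$ and $f(\emptyset)=0$.

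*Selecting its inputs.* Let $X=\{x_{i,v}:1\le i\le m,\ v\in\mathbb Z_q\}$. For $(s,t)\in\mathbb Z_q^2$, let $X_{s,t}=\{x_{i,s+it}:1\le i\le m\}$. These $n$ sets pairwise share at most one element. Let $f_{s,t}$ be $f$ with $x_{i,s+it}$ in place of $z_i$.

Put $\ell=\lceil\log_2q\rceil$, and let $t_j$ be the $j$-th binary digit of $t$. Let $M$ consist of an optimal circuit for $f$, with output $o$, and the following rules, for all $s,t,v\in\mathbb Z_q$, $1\le i\le m$, $0\le j<\ell$ and $\delta\in\{0,1\}$:
$$e_{s,t}\to r_s,\qquad e_{s,t}\to d_t,\qquad d_t\to b_{j,t_j},\qquad r_v\to p_{i,0,v},$$
$$p_{i,j,v}\land b_{j,\delta}\to p_{i,j+1,v+\delta i2^j},\qquad p_{i,\ell,v}\land x_{i,v}\to z_i.$$
The size of $M$ is $O(n+mq\ell)=O(n)$. For $A\subseteq X$, it derives $o$ from $A\cup\{e_{s,t}\}$ iff $f_{s,t}(A)=1$. It does not derive $o$ from $A$ alone.

*Reversing the rules.* Write each rule of $M$ as $\xi\land y_1\land\dots\land y_r\to y$, where $\xi$ collects its atoms from $X$. Let $P$ contain the rules $\xi\land\bar y\to\bar y_1\lor\dots\lor\bar y_r$, with the empty disjunction read as $\bot$, and the fact $\bar o$. This program is linear.

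Complementing the barred atoms turns models of $P$ into models of $M$ in which $o$ is false, and conversely. Hence $P\cup A$ is satisfiable, and it entails $\bar e_{s,t}$ iff $f_{s,t}(A)=1$. Let $G$ be the set of all $\bar e_{s,t}$.

*The bound.* Given a rewriting w.r.t. $S\subseteq G$, take its rule instances that fire on the dataset $X$. They form a propositional program with the same materialisation on every $A\subseteq X$. If the rewriting is constant-free, they are simply some of its rules.

Rename each $x\in X$ to a fresh $x'$ and add $x\to x'$. This gives a circuit and adds $2|X|\le n$ to the size. By Lemma 16, the circuit has size at least $n|S|$. ∎

**Proof of Proposition 6.** For each predicate $R$ of $P$ other than $\top$ and $\bot$, take fresh predicates $\bar R$ and $R'$ of the same arity. Below, $\varphi_\top$ is the conjunction of $\top(x)$ over the variables of the rule.

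1. For each rule of $P$ other than the built-in ones, with head $R(\vec t)$ and non-$\top$ body atoms $R_i(\vec s_i)$, take $\varphi_\top\land\bar R(\vec t)\to\bigvee_i\bar R_i(\vec s_i)$. Omit $\bar R(\vec t)$ if the head is $\bot$, and read the empty disjunction as $\bot$.
2. For each $R$, take $R(\vec z)\land\bar R(\vec z)\to\bot$.
3. For each $R$, take $\varphi_\top\to\bar R(\vec z)\lor R'(\vec z)$.

The original predicates are no longer IDB, so the program is linear. Consider interpretations over the constants of $D$. Rules 1 and 2 say that the complements of the relations $\bar R$ form a model of $P$ containing the relations $R$, and hence containing $D$. Every model of $P\cup D$ arises in this way. Rule 3 says only that the relations $R'$ contain this model. Thus satisfiability is preserved, and $R'(\vec a)$ is entailed iff $R(\vec a)$ holds in every model of $P\cup D$. ∎

## B Proofs for Section 4

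In this appendix, a loop counts as a cycle of length one, and two facts on the same pair of constants count as a cycle of length two. A *forest* is a dataset without cycles.

For a dataset $C$, let $C^*$ be the dataset whose constants are the nonempty sets of constants of $C$. It contains $A(S)$ if $A$ holds of every member of $S$. It contains $R(S,S')$ if every member of $S$ has an $R$-successor in $S'$ and every member of $S'$ has an $R$-predecessor in $S$.

We use three published results.

- **(F1)** For every dataset $A$ and numbers $k,m$, there is a dataset $A'\to A$ with no cycle of length at most $k$ such that, for all $C$ with at most $m$ constants, $A'\to C$ iff $A\to C$ (Feder and Vardi 1998).
- **(F2)** $A\to C^*$ iff every forest that maps to $A$ maps to $C$ (Feder and Vardi 1998; Dalmau and Pearson 1999).
- **(F3)** Let $\psi(k)$ be a monadic second-order (MSO) sentence on finite labelled binary trees that may also use atoms $|X|\le k$, occurring positively. It is decidable whether there is a $k$ such that all such trees satisfy $\psi(k)$ (Colcombet and Löding 2010).

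We write $D-a$ for $D$ without the facts that mention $a$. Homomorphisms between pairs preserve the distinguished constant.

**Lemma 17.** *Let $N$ be a set of types.*

1. *If $(D',a')$ is $N$-positive and maps to $(D,a)$, then $(D,a)$ is $N$-positive, and its rank is at most that of $(D',a')$.*
2. *For every $N$-positive $(D,a)$ and every $k$, some $N$-positive $(D',a)$ maps to $(D,a)$ and has no cycle of length at most $k$ in $D'-a$.*

*Proof.* (1) Let $h$ be the homomorphism. Positivity follows by composition. Given a $k$-strategy $H$ on $D$, take the maps $f\circ h|_Z$, where $Z$ is guarded in $D'$ and $f\in H$ has domain $h(Z)$. They form a $k$-strategy on $D'$, because a good map on $h(X)$ pulls back to a good map on $X$. This strategy contains $a'\mapsto t$ whenever $H$ contains $a\mapsto t$.

(2) Obtain $A$ from $D-a$ by adding, for $c\ne a$, a unary fact $R^+(c)$ for each $R(a,c)\in D$ and a unary fact $R^-(c)$ for each $R(c,a)\in D$. For a type $t$, let $\mathbb T_t$ extend $\mathbb T$ by interpreting $R^+$ as the $R$-successors of $t$ and $R^-$ as its $R$-predecessors.

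Apply (F1), with $m$ the number of types, to obtain $A'$. Turn the new unary facts of $A'$ back into edges from and to $a$, and add $D[\{a\}]$. The result $(D',a)$ maps to $(D,a)$.

A homomorphism $D'\to\mathbb T$ with $a\mapsto t$ gives $A'\to\mathbb T_t$, and hence $A\to\mathbb T_t$. It also shows that $t$ satisfies $D[\{a\}]$. Together these give a homomorphism $D\to\mathbb T$ with $a\mapsto t$, so $t\notin N$. ∎

**Proof of Lemma 13.** Every derived $O$-fact is on a guarded set, so the materialisation is linear. Unions of $k$-strategies are $k$-strategies; let $H_k$ be the largest one on $D$. We show that $O_t(c)$ is derived iff $H_k$ does not contain $c\mapsto t$.

First, no derived $O$-fact describes a member of $H_k$. Suppose, for a first counterexample, that it is derived from a body $\varphi$ under a substitution $\sigma$. Extend that member of $H_k$ to a good map $g$ on the image of $\sigma$. Then $g\circ\sigma$ respects $\varphi$, contrary to the definition of the rule.

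Conversely, let $H$ consist of the maps on guarded sets that no derived $O$-fact describes. Take $f\in H$ and $X\supseteq\mathrm{dom}(f)$ with $|X|\le k$. Let $\varphi$ list the $\Sigma$-facts and $O$-facts of $\Pi_k(D)$ on $X$, with constants read as variables. Some extension of $f$ respects $\varphi$, since otherwise a rule would derive an $O$-fact describing $f$. This extension is a homomorphism and is good for $H$. So $H$ is a $k$-strategy, and $H\subseteq H_k$.

The restrictions of a homomorphism $D\to\mathbb T$ to guarded sets form a $k$-strategy. Hence rules 3 and 4 are sound. They are complete when all ranks are at most $k$. ∎

**Proof of Lemma 14.** Let $k=w$ be the number given by Lemma 1 for $\Pi$. By Lemma 2, for every dataset $U$, the constants of $U$ in any fact of $\Pi(U)$ are pairwise adjacent. So all adhesions in Lemma 1 are cliques.

Let $(D,a)$ be $N$-positive. We show that its rank is at most $k$. By Lemma 17, we may assume that $D-a$ has no cycle of length at most $k$. Suppose, for a contradiction, that a $k$-strategy $H$ on $D$ contains $a\mapsto t$ with $t\in N$.

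*Claim. If $K\subseteq X$, $|X|\le k$ and $K$ is a clique, then every good map $f$ on $K$ extends to a good map on $X$.*

If $K$ is guarded, this is the definition of a strategy.

If $K$ is empty and $X$ is not, choose $c\in X$. Extend $a\mapsto t$ to $\{a,c\}$, restrict the result to $c$, and extend it to $X$.

Otherwise $K=\{a,c,d\}$, because $D-a$ has no triangle. Since $D[X]-a$ is a forest, we can partition $X\setminus\{a\}$ into sets $X_c\ni c$ and $X_d\ni d$ such that $cd$ is the only edge between them. Extend $f|_{\{a,c\}}$ to a good map on $X_c\cup\{a\}$, and $f|_{\{a,d\}}$ to a good map on $X_d\cup\{a\}$. The two maps agree at $a$. Every guarded subset of $X$ lies in one of their domains or equals $\{c,d\}$, where their union agrees with $f$. So the union is good, which proves the claim.

Since $\Pi$ is a rewriting, either $\bot\in\Pi(D)$, or $N=N_Q$ and $Q'(a)\in\Pi(D)$. Apply Lemma 1 to this fact, obtaining $U$ and $h$. In the first case $P\cup U$ is unsatisfiable. In the second, $P\cup U\models Q(u)$ for a constant $u$ in the root bag with $h(u)=a$.

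Proceeding from the root, choose for each bag $b$ a good map $g_b$ on $h(b)$. In the second case, choose the root map so that it sends $a$ to $t$. Choose each later map to agree with its parent's map on the image of their adhesion. That image is a clique, so the claim makes this possible.

The maps $g_b\circ h$ agree on adhesions and combine into a homomorphism $U\to\mathbb T$. In the first case, this contradicts unsatisfiability. In the second, it sends $u$ to $t\in N_Q$, contradicting $P\cup U\models Q(u)$. ∎

Call $(D,a)$ an *apex forest* if $D-a$ is a forest. Consider the following decidable condition.

> **(T)** For no $t\in N$ is the pair $(\mathbb T^*,\{t\})$ $N$-positive.

**Lemma 18.** *If the ranks of the $N$-positive pairs are bounded, then (T) holds. If (T) holds, then for every $N$-positive pair there is an $N$-positive apex forest that maps to it.*

*Proof.* Suppose that $(\mathbb T^*,\{t\})$ is $N$-positive for some $t\in N$, and let $k\ge2$. By Lemma 17(2), there is an $N$-positive $(D,a)$ with a homomorphism $h$ to $(\mathbb T^*,\{t\})$ such that $D-a$ has no cycle of length at most $k$. Let $H$ consist of the homomorphisms $f:D[Z]\to\mathbb T$, with $Z$ guarded, that satisfy $f(c)\in h(c)$ for all $c\in Z$.

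Take $f\in H$ and $X\supseteq\mathrm{dom}(f)$ with $|X|\le k$. Then $D[X]-a$ is a forest, in which $f$ fixes at most one constant or one edge. Extend $f$ along this forest, always choosing the value of $c$ from $h(c)$. The definition of $\mathbb T^*$ makes this possible. If $a\in X$, send it to $t$. The facts that mention $a$ are satisfied automatically, because $h(a)=\{t\}$.

Thus $H$ is a $k$-strategy containing $a\mapsto t$, and the rank of $(D,a)$ exceeds $k$. Since $k$ was arbitrary, this proves the first statement.

Now assume (T), and let $(D,a)$ be $N$-positive. For each $t\in N$, there is no homomorphism $(D,a)\to(\mathbb T^*,\{t\})$, by Lemma 17(1). Mark $a$ in $D$ and $t$ in $\mathbb T$ with a fresh unary predicate. In $\mathbb T^*$, the mark then holds only of $\{t\}$.

By (F2), there is a marked forest $F_t$ that maps to $D$ with all marked constants sent to $a$, but has no homomorphism to $\mathbb T$ sending all marked constants to $t$. Take the disjoint union of the forests $F_t$ and the fact $\top(a)$. Identify all marked constants with $a$, and erase the marks.

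The result is an apex forest that maps to $(D,a)$. It is $N$-positive, since a homomorphism to $\mathbb T$ with $a\mapsto t\in N$ would give a forbidden homomorphism from $F_t$. ∎

**Proof of Lemma 15.** If (T) fails, the ranks are unbounded by Lemma 18. If it holds, then by Lemmas 17(1) and 18 a number bounds all ranks iff it bounds the ranks of the $N$-positive apex forests.

Encode an apex forest as a tree with root $a$, whose children are roots chosen in the components of $D-a$. The label of a node $c$ records the facts on $c$ alone, the facts between $c$ and its parent, and the facts between $c$ and $a$. The alphabet is finite. The first-child/next-sibling encoding turns this into a binary tree in which the parent relation is MSO-definable.

Every guarded set has the form $\{c\}$, $\{c,\mathrm{parent}(c)\}$ or $\{c,a\}$. So a set $H$ of maps on guarded sets is represented by a fixed number of node sets. The same is true of a map from a set of nodes to types. Hence $N$-positivity and goodness are MSO-definable.

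Let $\psi(k)$ express the following statement.

> If the tree encodes an $N$-positive apex forest, then for every set $H$ of homomorphisms on guarded sets that contains some $a\mapsto t$ with $t\in N$, there are a set $X$ with $|X|\le k$ and a map $f\in H$ with $\mathrm{dom}(f)\subseteq X$ such that $f$ has no good extension to $X$.

For $k\ge2$, all trees satisfy $\psi(k)$ iff all $N$-positive apex forests have rank at most $k$. The atom $|X|\le k$ occurs once, and positively. By (F3), we can decide whether such a $k$ exists.

For fixed $k$, the sentence $\psi(k)$ is an ordinary MSO sentence, whose validity on finite trees is decidable. So if a bound exists, we find it by trying $k=2,3,\dots$ in turn. ∎

**Proof of Theorem 9.** Cases (a) and (b) exclude each other. If (b) fails, the ranks for $N_Q$ and $N_\bot$ are bounded by Lemma 14. If they are bounded by $k$, then $\Pi_k$ witnesses (a) by Lemma 13. Thus (a), the failure of (b), and boundedness of the ranks are all equivalent. Lemma 15, applied to $N_Q$ and $N_\bot$, decides this condition and supplies $k$. ∎
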